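# A Short Pathwise Proof of Algebraic Convergence for the AdaVar Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engquist, Ren and Yang proved that AdaVar, a gradient descent algorithm with state-dependent noise, converges to the global minimizer of a nonconvex function at an algebraic rate in both probability and space. We give a short proof of their theorem under the same assumptions. The $n$-th iterate lies in the current sublevel set whenever, during a window of preceding steps, one uniform sample hits its target and no Gaussian increment is large. This implication is deterministic and comes from a triangle inequality in the norm defined by the Hessian. A union bound then gives the theorem, with a better exponent.

## 1. Introduction

To minimize a nonconvex function $f:\mathbb R^d\to\mathbb R$ with gradient $G=\nabla f$, one may perturb gradient descent by standard Gaussian vectors $\psi_n$:
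$$
X_{n+1}=X_n-\eta G(X_n)+\sigma_n\psi_n . \tag{1.1}
$$
If the noise level depends only on time, the classical theory [4, 7] asks that it decay as slowly as $1/\sqrt{\log n}$, and the resulting convergence is logarithmic. The AdaVar algorithm of Engquist, Ren and Yang [5] applies (1.1) only inside a shrinking sublevel set of $f$. Outside that set, it restarts from a uniform sample. Their main theorem says that this discrete algorithm converges at an algebraic rate.

Our goal is a simpler proof of that theorem. The only earlier proof we know is the original one, which has seven lemmas and a closing computation. Four of the lemmas concern exploration of the domain and are not needed for the upper bound, so the fair comparison is with the remainder. There, volumes are converted into function values, a descent inequality is applied, and the result is converted back into a distance to the boundary of the next sublevel set. The conditional exit probability is then estimated in three cases according to the dimension. Finally, a recurrence with variable coefficients is solved, and its solution is analyzed by integral comparison and L'Hospital's rule.

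Two observations replace these steps. First, in the norm given by the Hessian at the minimizer, the sublevel sets are almost balls and the gradient step is a contraction. The whole one-step analysis is therefore a triangle inequality. Second, a uniform sample that hits the next sublevel set is useful *whether or not the algorithm uses it*, because it is ignored only when the iterate is already inside. So we never need to track the law of the iterate. The proof has no conditional probabilities, no Markov property and no recurrence.

Several ingredients have precedents. The comparison of sublevel sets with ellipsoids is from [5, Section 3.2], and we reprove the form we need. Contraction in an adapted norm is the classical way to study an iteration near a fixed point [10]. The probability that independent uniform samples all miss a target is the basic estimate of random search [3, 11]. Using an event of the driving noise on a window to make the past irrelevant is in the spirit of Borovkov's renovating events [2]. Huynh and Engquist [8] combine a contraction with bounds on Gaussian increments to keep a randomized Newton method inside shrinking balls. Other related work treats derivative-free diffusions [6], nearly convex objectives [1] and restarted Langevin dynamics [9]. These papers concern different algorithms, and our proof uses no result from any of the references.

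Section 2 gives the setting and the theorem, and Section 3 contains the complete proof. Section 4 adds two comments that the proof does not need, and Section 5 concludes.

## 2. Statement of Main Result

We keep the setting and notation of [5]. The function $f\in C^1(\mathbb R^d)$ satisfies two assumptions.

- **A1.** There are a bounded open set $\Omega_{sc}$ and constants $0<b_1\le b_2$ such that $f\in C^2(\Omega_{sc})$ and $b_1I\preceq\nabla^2f\preceq b_2I$ on $\Omega_{sc}$.
- **A2.** The global minimum of $f$ is attained at exactly one point $x^*$, and $x^*\in\Omega_{sc}$.

Let $\mathfrak X\supseteq\Omega_{sc}$ be a compact search domain. Let $f_n$ be cutoff values decreasing to $f(x^*)$, whose sublevel sets
$$
\Omega_n=\{x\in\mathbb R^d: f(x)\le f_n\}
$$
lie in $\mathfrak X$ and have positive volume $|\Omega_n|$. The algorithm is
$$
X_{n+1}=\begin{cases}X_n-\eta G(X_n)+\sigma_n\psi_n, & X_n\in\Omega_n,\\ \phi_n, & X_n\notin\Omega_n,\end{cases} \tag{2.1}
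$$
where $\psi_n\sim\mathcal N(0,I)$ and the $\phi_n$ are independent and uniform on $\mathfrak X$. Both $\psi_n$ and $\phi_n$ are defined for every $n$, although each step uses only one of them.

Let $c_0$ be the radius of a Euclidean ball of volume one. Then $r_n=c_0|\Omega_n|^{1/d}$ is the radius of a ball with the same volume as $\Omega_n$. The parameters are chosen as follows.

- **B1.** $0<\eta<2/b_2$.
- **B2.** $\sigma_n=r_n/\sqrt{\log n}$ for $n\ge2$. The earlier steps play no role.
- **B3.** $|\Omega_{n+1}|=|\Omega_0|\,n^{-\alpha}$ for $n\ge1$, where
$$
0<\alpha<\alpha^*=\frac{(c^*)^2}{2},\qquad c^*=\frac{2\eta b_2-\eta^2b_2^2}{4}\Big(\frac{b_1}{b_2}\Big)^{3/2}.
$$

Note that $0<c^*\le 1/4$, and that $r_{n+1}=r_0n^{-\alpha/d}$.

**Theorem 2.1.** *Assume A1–A2 and B1–B3, and set $\mathfrak c_1=2r_0\sqrt{b_2/b_1}$. For every $\theta<4\alpha^*$ there is an $N$, independent of the starting point, such that the iterates (2.1) satisfy*
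$$
\mathbb P\big(|X_n-x^*|>\mathfrak c_1n^{-\alpha/d}\big)\le n^{\alpha-\theta}\qquad\text{for all } n\ge N. \tag{2.2}
$$
*In particular, with $\alpha_2=\frac{\alpha}{2}+\frac{(c^*)^2}{4}$ and $\mathfrak c_2=1$,*
$$
\mathbb P\big(|X_n-x^*|>\mathfrak c_1n^{-\alpha/d}\big)\le \mathfrak c_2\,n^{\alpha-\alpha_2}\qquad\text{for all large } n. \tag{2.3}
$$

Inequality (2.3) is the main theorem of [5]. It is the case $\theta=\alpha_2$ of (2.2), which is allowed because $\alpha_2=(\alpha+\alpha^*)/2<\alpha^*$.

## 3. Convergence Proof

Translate so that $x^*=0$ and $f(0)=0$. Put
$$
H=\nabla^2f(0),\qquad h=(\det H)^{1/d},\qquad K=\sqrt{b_2/b_1},
$$
and define a norm and its balls by
$$
\|x\|=\sqrt{x^\top Hx/h},\qquad E(r)=\{x:\|x\|\le r\}.
$$
Since $h$ and the eigenvalues of $H$ lie in $[b_1,b_2]$, we have $K^{-1}|x|\le\|x\|\le K|x|$. Since $\det(H/h)=1$, the set $E(r)$ has the volume of a Euclidean ball of radius $r$. In particular, $|E(r_n)|=|\Omega_n|$.

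### 3.1. Property One: Sublevel Sets Are Almost Balls

**Lemma 3.1.** *For every $\lambda>1$ and all large $n$, we have $E(r_n/\lambda)\subseteq\Omega_n\subseteq E(\lambda r_n)$.*

*Proof.* By Taylor's theorem, there is a neighborhood $U$ of $0$ on which
$$
\lambda^{-1}\|x\|^2\le 2f(x)/h\le\lambda\|x\|^2 .
$$
The sets $\Omega_n$ are compact and nested, and their intersection is $\{0\}$ by A2. Hence they eventually lie in $U$. So do the sets $E(\rho_n)$, where $\rho_n=\sqrt{2f_n/(\lambda h)}\to0$. For large $n$, the two inequalities therefore give
$$
E(\rho_n)\subseteq\Omega_n\subseteq E(\lambda\rho_n).
$$
Comparing volumes yields $\rho_n\le r_n\le\lambda\rho_n$, and the claim follows. ∎

### 3.2. Property Two: Small Noise Cannot Cause an Exit

**Lemma 3.2.** *Let $0<c<2c^*$. There is a deterministic $n_0$ such that, for $n\ge n_0$,*
$$
X_n\in\Omega_n\ \text{ and }\ |\psi_n|\le c\sqrt{\log n}\quad\Longrightarrow\quad X_{n+1}\in\Omega_{n+1}.
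$$

*Proof.* By B1, every eigenvalue $\mu\in[b_1,b_2]$ of $H$ satisfies
$$
(1-\eta\mu)^2=1-\eta\mu(2-\eta\mu)\le1-\eta b_1(2-\eta b_2)=1-4Kc^* .
$$
Expanding $x$ in an orthonormal eigenbasis of $H$, we obtain
$$
\|(I-\eta H)x\|\le\sqrt{1-4Kc^*}\,\|x\|\le(1-2Kc^*)\|x\|.
$$
Now $G(x)=Hx+o(\|x\|)$ as $x\to0$, and $\|x\|\le(1+o(1))r_n$ on $\Omega_n$ by Lemma 3.1. Also, B2 gives $\|\sigma_nz\|\le Kc\,r_n$ whenever $|z|\le c\sqrt{\log n}$. Uniformly over such $z$ and over $x\in\Omega_n$, the triangle inequality gives
$$
\|x-\eta G(x)+\sigma_nz\|\le\big(1-2Kc^*+Kc+o(1)\big)\,r_n . \tag{3.1}
$$
As $c<2c^*$, we can fix $\lambda>1$ with $1-2Kc^*+Kc<1/\lambda$. Since $r_{n+1}/r_n\to1$, the right side of (3.1) is at most $r_{n+1}/\lambda$ for large $n$. By Lemma 3.1, the point $x-\eta G(x)+\sigma_nz$ then lies in $\Omega_{n+1}$. ∎

### 3.3. Proof of the Main Theorem

*Proof of Theorem 2.1.* Since $\theta<2(c^*)^2$, we can choose $c\in(0,2c^*)$ and $s\in(0,\frac12)$ with $sc^2>\theta$. Consider the window
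$$
W=\{n-m,\dots,n-1\},\qquad m=\lceil n^{\alpha}(\log n)^2\rceil .
$$
As $\alpha<1$, we have $n-m\ge n/2\ge n_0$ for large $n$. We claim that $X_n\in\Omega_n$ whenever both of the following hold:

- **(i)** $\phi_j\in\Omega_{j+1}$ for some $j\in W$;
- **(ii)** $|\psi_k|\le c\sqrt{\log k}$ for every $k\in W$.

Take $j$ as in (i). If $X_j\notin\Omega_j$, then $X_{j+1}=\phi_j\in\Omega_{j+1}$. If $X_j\in\Omega_j$, then $X_{j+1}\in\Omega_{j+1}$ by (ii) and Lemma 3.2. In either case, applying Lemma 3.2 at the steps $j+1,\dots,n-1$ gives $X_n\in\Omega_n$. This proves the claim.

Let $\kappa=|\Omega_0|/|\mathfrak X|$. For $j\in W$, the events $\{\phi_j\in\Omega_{j+1}\}$ are independent and have probabilities $\kappa j^{-\alpha}\ge\kappa n^{-\alpha}$. So (i) fails with probability at most $(1-\kappa n^{-\alpha})^m\le e^{-\kappa(\log n)^2}$. For (ii), Markov's inequality gives
$$
\mathbb P\big(|\psi_k|>c\sqrt{\log k}\big)\le k^{-sc^2}\,\mathbb E\,e^{s|\psi_k|^2}=(1-2s)^{-d/2}\,k^{-sc^2}.
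$$
By the claim and a union bound,
$$
\mathbb P(X_n\notin\Omega_n)\le e^{-\kappa(\log n)^2}+m\,(1-2s)^{-d/2}(n/2)^{-sc^2}=o(n^{\alpha-\theta}).
$$
Finally, by Lemma 3.1, for large $n$ every $x\in\Omega_n$ satisfies
$$
|x|\le K\|x\|\le(1+o(1))Kr_0\,n^{-\alpha/d}\le\mathfrak c_1n^{-\alpha/d}.
$$
This proves (2.2), and hence (2.3). ∎

**Remark 3.3.** The upper bound on $\alpha$ was used only to ensure $\alpha<1$. The proof therefore gives algebraic convergence for every $\alpha\in(0,4\alpha^*)$, four times the range in B3. It also does not require the $\psi_k$ to be independent of each other or of the $\phi_k$.

## 4. Constants and Further Details

Both comments in this section follow from one lower bound. We keep the normalization $x^*=0$, and assume as usual that $X_0$ and all the $\psi_k$ and $\phi_k$ are independent. Let $\mathcal F_n=\sigma(X_0,\dots,X_n)$, and let $Z$ be a standard real Gaussian. For a fixed unit vector $v$, a fixed $t>0$ and all large $n$,
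$$
\mathbb P\big(|v\cdot X_{n+1}|>tr_n\,\big|\,\mathcal F_n\big)\ge\mathbb P\big(|Z|>t\sqrt{\log n}\big)=n^{-t^2/2+o(1)}. \tag{4.1}
$$
Indeed, if $X_n\in\Omega_n$, then $v\cdot X_{n+1}$ is conditionally Gaussian with standard deviation $\sigma_n$, and its mass in $[-tr_n,tr_n]$ is largest when its mean is zero. If $X_n\notin\Omega_n$, the left side equals $\mathbb P(|v\cdot\phi_n|>tr_n)$, which tends to $1$.

### 4.1. Dependence of the Constants

In [5], the constants $\mathfrak c_1,\mathfrak c_2$ are described as depending on $b_1$ and $b_2$. The values obtained in the proof there also involve $d$, $|\Omega_0|$ and $|\mathfrak X|$. In Theorem 2.1, $\mathfrak c_2=1$, and $\mathfrak c_1/r_0$ depends only on $b_2/b_1$.

The length $r_0$ cannot be removed. Suppose (2.3) holds for some constants $\mathfrak c_1,\mathfrak c_2>0$, and take $t=\mathfrak c_1/r_0$ in (4.1). Since $tr_n\ge\mathfrak c_1(n+1)^{-\alpha/d}$, comparing exponents gives $\mathfrak c_1\ge r_0\sqrt{2(\alpha_2-\alpha)}$.

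### 4.2. Coverage of the Domain

It is shown in [5, Section 3.1] that the iterates almost surely visit any given set $\Omega\subseteq\mathfrak X$ of positive measure. We did not use this, but it follows quickly from (4.1).

Let $v$ be a unit eigenvector for the largest eigenvalue of $H$, so that $|v\cdot x|\le\|x\|$. By Lemma 3.1, $|v\cdot x|\le\frac43r_n$ on $\Omega_{n+1}$ for large $n$. Taking $t=\frac43$ in (4.1) shows that, for large $n$, the event $X_{n+1}\notin\Omega_{n+1}$ has conditional probability at least $1/n$. This event is followed by a uniform restart, so
$$
\mathbb P(X_{n+2}\in\Omega\mid\mathcal F_n)\ge\frac{|\Omega|}{n|\mathfrak X|}.
$$
The probability of never visiting $\Omega$ is thus at most the product of $1-|\Omega|/(n|\mathfrak X|)$ over all large even $n$, which is zero.

## 5. Conclusion and Future Directions

The algebraic convergence of AdaVar comes from two time scales in the driving noise. A uniform sample hits the sublevel set about once in $n^{\alpha}$ steps, while Gaussian increments large enough to cause an exit are rarer by a power of $n$. A window of intermediate length very likely contains a hit and no large increment, and this forces $X_n\in\Omega_n$.

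Two questions are not addressed here. Lemma 3.2 treats every iterate as though it were on the boundary of $\Omega_n$, so we do not claim that the exponent in (2.2) is optimal. Also, the numerical experiments in [5] choose the cutoffs from past function values. The hitting events then depend on the trajectory, and a further argument would be needed.
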